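\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[title]{appendix}

\newcommand{\scX}{\mathcal{X}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\KL}{d_{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\title{A Short Proof of Posterior Consistency for Jointly Estimated Quantile Planes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian process model of Yang and Tokdar allows joint estimation of non-crossing quantile planes over any bounded convex predictor domain. Its frequentist justification is a Kullback--Leibler support theorem whose proof requires a delicate analysis of the tails. We give a short proof from two observations. The divergence from the truth is continuous in the model parameters, by bounded convergence. Along a suitable family of parameters it equals a divergence between two densities on the unit interval, free of the predictors. The argument also replaces the original tail conditions with a single condition that is necessary and sufficient.
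\end{abstract}

\section{Introduction}

Linear quantile regression \citep{KB78} describes the $\tau$-th conditional quantile of a response $Y$, given predictors $x$ in a domain $\scX\subset\bbR^p$, by a plane
\begin{equation}\label{eq:lin}
Q(\tau|x)=\beta_0(\tau)+x^T\beta(\tau).
\end{equation}
Taken together over $\tau\in(0,1)$, these planes specify a probability model as long as they do not cross on $\scX$. Priors that respect this constraint were built by \citet{RFD11} for rectangular domains, by \citet{TK12} for a single predictor, and by \citet{YT17} for any bounded convex $\scX$. The last construction, which we cite as YT, has since been extended to spatial data \citep{CT21}.

The main asymptotic result of YT, their Theorem 4,\footnote{Statements and numbering of YT refer to the July 2015 arXiv version.} places a broad class of true distributions in the Kullback--Leibler (KL) support of the prior. Related results have been obtained for spline priors \citep{DG17} and quantile pyramids \citep{RDF19}, but for the YT prior we know of no proof other than the original. That proof runs through four lemmas. To approximate the truth, it distinguishes two types of tail, tunes a scale parameter to each, and splices quadratic pieces onto a warping function. To pass to a neighborhood of the approximation, it introduces two intermediate densities and estimates the bulk and the tails separately.

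A much shorter argument is known for a related problem without predictors. \citet[Theorem 2]{TJC24} treat heavy tailed density estimation by mapping the data to the unit interval, which leaves the divergence unchanged, and then mixing the transformed truth with a little of the uniform density; see also \citet[Lemma 4]{WG08} for this kind of lower bound. They can condition on the transformation, because a set of transformations of positive prior probability will do. In quantile regression the transformation has to reproduce the true slope curves, so one must also control what happens when it is perturbed.

In this paper we show that this control takes only a few lines. Every model density is within a constant factor of the Student-t base density, locally uniformly in the parameters. The divergence from the truth, if finite at all, is therefore continuous, and it suffices to show that its infimum is zero. For this we write the truth and a model element as images of two densities on $[0,1]$ under the same map, and apply the mixing device just described. No case distinction, rescaling, splicing or truncation is needed, and the tail conditions serve only to check that one integral is finite.

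We keep from YT the plan of approximating and then perturbing, and the idea of matching the ratio $\dot\beta/\dot\beta_0$ exactly. Their Lemmas 5 and 7 are the precursors of our growth bound and our change of variables. None of their results is assumed. Apart from elementary analysis, the proof uses only the full support of the square exponential Gaussian process, which the original proof also uses.

\section{A transformation view of the quantile planes model}

\subsection{Non-crossing hyperplanes}

Let $\scX\subset\bbR^p$ be bounded and convex with $0$ in its interior. The function $N(b)=\sup_{x\in\scX}(-x^Tb)$ is continuous, positively homogeneous, and bounded between two positive multiples of $\|b\|$. Put $D=\{b:N(b)<1\}$. Since $1+x^Tb\ge 1-N(b)$, the quantity $1+x^Tb$ is bounded away from $0$ and $\infty$ as $x$ ranges over $\scX$ and $b$ over a compact subset of $D$. The YT parametrization is based on the map
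\[
H(v)=\frac{\|v\|}{\sqrt{1+\|v\|^2}}\,\frac{v}{N(v)},\qquad H(0)=0 .
\]

\begin{lemma}\label{lem:H}
$H$ is a homeomorphism of $\bbR^p$ onto $D$.
\end{lemma}

\begin{proof}
$H$ maps each ray from the origin into itself, and $N(H(v))=\|v\|/\sqrt{1+\|v\|^2}$ increases from $0$ to $1$ along the ray. So $H$ is a bijection onto $D$, with $H^{-1}(b)=N(b)\{1-N(b)^2\}^{-1/2}\,b/\|b\|$ for $b\neq0$. Both maps are continuous away from $0$ and tend to $0$ at $0$.
\end{proof}

For closed $\scX$, the non-crossing condition $\dot\beta_0+x^T\dot\beta>0$ says exactly that $\dot\beta_0>0$ and $\dot\beta/\dot\beta_0\in D$. Lemma \ref{lem:H} thus restates the characterization in Theorem 1 of YT.

\subsection{Parametrization and likelihood}

Let $f_0=t_\nu$ be the Student-t density with $\nu>0$ degrees of freedom, with distribution function $F_0$, quantile function $Q_0$ and $q_0=\dot Q_0$. Given $\nu$, the model parameter is
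\[
\theta=(\gamma_0,\gamma,\sigma,w_0,w)\in\Theta=\bbR\times\bbR^p\times(0,\infty)\times C[0,1]\times C[0,1]^p,
\]
where $C[0,1]$ carries the supremum norm. With $h=H\circ w$ and $\zeta(\tau)=\int_0^\tau e^{w_0}/\int_0^1e^{w_0}$, the quantile planes of YT are
\begin{equation}\label{eq:model}
Q_\theta(\tau|x)=\gamma_0+x^T\gamma+\sigma\int_{\zeta(1/2)}^{\zeta(\tau)}\{1+x^Th(u)\}\,q_0(u)\,du .
\end{equation}
The substitution $u=F_0(s)$ gives $Q_\theta(\cdot|x)=T_x\circ Q_0\circ\zeta$, where
\begin{equation}\label{eq:T}
T_x(z)=\gamma_0+x^T\gamma+\sigma\int_m^z\{1+x^Th(F_0(s))\}\,ds,\qquad m=Q_0(\zeta(1/2)).
\end{equation}
The range of $h$ is a compact subset of $D$, so $T_x$ is an increasing diffeomorphism of $\bbR$. By the chain rule, the conditional response density is
\begin{equation}\label{eq:dens}
f_\theta(y|x)=\frac{1}{\dot Q_\theta(\tau|x)}=\frac{f_0(z)}{\dot\zeta(\tau)\,\dot T_x(z)},
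\qquad\text{where } y=T_x(z),\ z=Q_0(\zeta(\tau)).
\end{equation}

\subsection{Prior specification}

Under the YT prior $\Pi$, the parameter $\nu$ has full support on $(0,\infty)$, the vector $(\gamma_0,\gamma,\sigma^2)$ has density proportional to $1/\sigma^2$, and $w_0,\ldots,w_p$ are centered Gaussian processes with covariances $\kappa_j^2\exp\{-\lambda_j^2(\tau-\tau')^2\}$ and random $\kappa_j,\lambda_j>0$. These components are independent. For any fixed $\kappa_j,\lambda_j>0$, such a process gives positive probability to every open ball of $C[0,1]$ \citep{TG07,VZ09}. Hence the conditional prior $\Pi_\nu$ given $\nu$ satisfies
\begin{equation}\label{eq:full}
\Pi_\nu(A)>0\quad\text{for every non-empty open }A\subset\Theta .
\end{equation}
We use no other property of $\Pi_\nu$.

\section{Posterior consistency}

Let the predictors be drawn from a density $f_X$ on $\scX$, and write $f_\theta(x,y)=f_X(x)f_\theta(y|x)$. A true density $f^*(x,y)=f_X(x)f^*(y|x)$ is in the KL support of a prior if, for each $\epsilon>0$, the prior gives positive mass to $\{\KL(f^*,f_\theta)<\epsilon\}$, where $\KL(f,f')=\int f\log(f/f')$. The interest of this property comes from the following classical result.

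\begin{theorem}[\citealp{S65}]\label{thm:schwartz}
If $f^*$ is in the KL support of a proper prior, then under independent sampling from $f^*$ the posterior probability of each weak neighborhood of $f^*$ tends to one almost surely.
\end{theorem}

The factor $1/\sigma^2$ makes $\Pi$ improper, which has no bearing on its KL support. Theorem \ref{thm:schwartz} applies once this factor is replaced by a positive probability density, or once finitely many observations have made the posterior proper.

Suppose that $f^*$ has quantile planes $Q^*(\tau|x)=\beta_0^*(\tau)+x^T\beta^*(\tau)$, with $\beta_0^*,\beta^*$ differentiable on $(0,1)$ and $\dot\beta_0^*>0$. The regularity conditions of YT are that, for some $c_0>0$,
\begin{equation}\label{eq:reg}
\begin{gathered}
r:=\dot\beta^*/\dot\beta_0^*\ \text{ extends continuously to }[0,1],\\
1+x^Tr(\tau)\ge c_0\ \text{ for all }x\in\scX,\ \tau\in(0,1).
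\end{gathered}
\end{equation}
Their tail conditions concern the density $g=f^*(\cdot|0)$, whose quantile function is $\beta^*_0$ and which satisfies $g\circ\beta_0^*=1/\dot\beta_0^*$.

\begin{defn}[YT]
Let $\mu=\beta_0^*(1/2)$ and, for $\sigma>0$,
\[
R_\sigma(\tau)=\frac{\sigma^{-1}f_0\big(\mu+\{\beta_0^*(\tau)-\mu\}/\sigma\big)}{g(\beta_0^*(\tau))}.
\]
The left tail of $g$ is of type I with respect to $f_0$ if $\beta_0^*(0+)>-\infty$ and the limits $R_\sigma(0+)$ exist in $(0,\infty)$ and vanish as $\sigma\downarrow0$. It is of type II if $R_\sigma(0+)=\infty$ for all $\sigma$, and $\inf\{\tau:R_\sigma(\tau)\le1\}$ is positive and vanishes as $\sigma\downarrow0$. For the right tail, replace $R_\sigma(\tau)$ by $R_\sigma(1-\tau)$.
\end{defn}

All we shall need from this definition is that $R_1$ is bounded away from zero near $0$ and $1$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:reg}.
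\begin{enumerate}
\item[(i)] Fix $\nu>0$. If $\KL(g,t_\nu)<\infty$, then $f^*$ is in the KL support of $\Pi_\nu$. Otherwise $\KL(f^*,f_\theta)=\infty$ for every $\theta\in\Theta$.
\item[(ii)] Let $g$ have type I or II tails with respect to $t_\nu$ for all sufficiently small $\nu$. Then $f^*$ is in the KL support of $\Pi$ whenever $\dot\beta_0^*$ is continuous and, more generally, if and only if $\log\dot\beta_0^*$ is locally integrable on $(0,1)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{a:tech}. Part (ii) is Theorem 4 of YT, with one implicit assumption made explicit. Their statement asks only for differentiability, but the proof of their Lemma 8 uses continuous differentiability, and the text before their theorem takes $\KL(g,f_0)$ to be finite. Appendix \ref{a:ex} shows that differentiability alone does not suffice. Being an equivalence, part (ii) establishes their theorem in every case in which its conclusion is true.

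\section{Discussion}

The condition in Theorem \ref{thm:main}(i) does not depend on $\nu$. It is equivalent to
\begin{equation}\label{eq:mom}
\int g(y)\log^+g(y)\,dy<\infty\quad\text{and}\quad\int g(y)\log(1+|y|)\,dy<\infty .
\end{equation}
Indeed, \eqref{eq:mom} suffices because $\log f_0(y)+(\nu+1)\log(1+|y|)$ is bounded. Conversely, let $\KL(g,f_0)<\infty$. The first integral is finite because $f_0$ is bounded. For the second, take $a=g/f_0$ and $b=(\nu/2)\log(1+|y|)$ in Young's inequality $ab\le a\log a+e^b$, and integrate against $f_0$.

So, under \eqref{eq:reg}, condition \eqref{eq:mom} describes the KL support exactly, whatever the prior on $\nu$ and even if $\nu$ is fixed. It admits densities whose tails are of neither type, such as the unbounded gamma density with shape $1/2$, or $g(y)\propto (e+|y|)^{-1}\{\log(e+|y|)\}^{-3}$, whose tails are heavier than those of every $t_\nu$.

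The polynomial decay of $f_0$ is essential to Lemma \ref{lem:cont} below, so the proof does not extend as it stands to a Gaussian or logistic base density. Like the original theorem, ours concerns the exact Gaussian process prior rather than the low rank version used in computation, and it gives no rate of convergence.

\begin{appendices}

\section{Technical details}\label{a:tech}

Until the proof of part (ii), $\nu$ is fixed and $K(\theta)=\KL(f^*,f_\theta)$.

\subsection{Continuity of the divergence}

\begin{lemma}\label{lem:cont}
Either $K\equiv\infty$, or $K$ is finite and continuous on $\Theta$.
\end{lemma}

\begin{proof}
Let $\theta_n\to\theta$, and mark the quantities belonging to $\theta_n$ with a subscript $n$. Then $\log\dot\zeta_n\to\log\dot\zeta$ and $\zeta_n\to\zeta$ uniformly, and $m_n\to m$. By Lemma \ref{lem:H}, the $h_n$ take values in one compact subset of $D$ and converge uniformly to $h$. So, by \eqref{eq:T}, there is a constant $C$ such that for all $n$ and $x$,
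\[
C^{-1}\le\dot\zeta_n\le C,\qquad C^{-1}\le\dot T_{n,x}\le C,\qquad|T_{n,x}(0)|\le C .
\]
Write $\asymp$ for equality up to a factor bounded away from $0$ and $\infty$ uniformly in $(n,x,y)$. If $y=T_{n,x}(z)$, then $|y|\le C(1+|z|)$ and $|z|\le C(C+|y|)$, so that $1+|z|\asymp1+|y|$. Since $f_0(y)\asymp(1+|y|)^{-\nu-1}$, formula \eqref{eq:dens} gives
\begin{equation}\label{eq:comp}
f_{\theta_n}(y|x)\asymp f_0(z)\asymp f_0(y).
\end{equation}

Next fix $(x,y)$. By \eqref{eq:model}, $Q_{\theta_n}(\cdot|x)$ and its derivative converge locally uniformly on $(0,1)$ to $Q_\theta(\cdot|x)$ and its derivative. The quantile functions are strictly increasing, so the root $\tau_n$ of $Q_{\theta_n}(\tau_n|x)=y$ tends to the root $\tau\in(0,1)$ of $Q_\theta(\tau|x)=y$. Hence $f_{\theta_n}(y|x)=1/\dot Q_{\theta_n}(\tau_n|x)\to f_\theta(y|x)$.

By \eqref{eq:comp} and bounded convergence, the last term in
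\[
K(\theta)=\KL(f^*,f_Xf_0)-\iint f^*(x,y)\log\frac{f_\theta(y|x)}{f_0(y)}\,dy\,dx
\]
is finite and continuous in $\theta$. The first term is a constant in $[0,\infty]$.
\end{proof}

\subsection{Reducing the approximation to the unit interval}

Let $\psi^*=(g/f_0)\circ Q_0$, the density on $(0,1)$ with quantile function $F_0\circ\beta_0^*$. Recall that $\KL$ is unchanged when the same diffeomorphism is applied to both distributions, since the Jacobians cancel. In particular $\KL(\psi^*,1)=\KL(g,f_0)$.

\begin{lemma}\label{lem:red}
Assume \eqref{eq:reg}. For every continuous, strictly positive density $\psi$ on $[0,1]$ there is a $\theta\in\Theta$ with $K(\theta)=\KL(\psi^*,\psi)$.
\end{lemma}

\begin{proof}
Let $G$ be the distribution function of $g$, and define
\[
B(z)=\beta^*(1/2)+\int_{\beta_0^*(1/2)}^z r(G(s))\,ds,\qquad z\in\bbR .
\]
Then $B\circ\beta_0^*=\beta^*$, because both sides have derivative $r\dot\beta_0^*$ everywhere and they agree at $1/2$. Let $\zeta$ be the quantile function of $\psi$, put $m=Q_0(\zeta(1/2))$, and take
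\[
(\gamma_0,\gamma,\sigma)=(m,B(m),1),\qquad w_0=\log\dot\zeta=-\log(\psi\circ\zeta),\qquad w=H^{-1}\circ r\circ G\circ Q_0 .
\]
This is a point of $\Theta$, since $G\circ Q_0$ extends continuously to $[0,1]$ and, by \eqref{eq:reg}, $r$ maps $[0,1]$ continuously into $\{N\le1-c_0\}\subset D$. Here $h\circ F_0=\dot B$, so \eqref{eq:T} reads $T_x(z)=z+x^TB(z)$. Consequently
\[
Q^*(\cdot|x)=T_x\circ\beta^*_0=(T_x\circ Q_0)\circ(F_0\circ\beta_0^*),\qquad Q_\theta(\cdot|x)=(T_x\circ Q_0)\circ\zeta .
\]
Thus $f^*(\cdot|x)$ and $f_\theta(\cdot|x)$ are the images of $\psi^*$ and $\psi$ under the same diffeomorphism $T_x\circ Q_0$, and their divergence is $\KL(\psi^*,\psi)$ for every $x$. Integrating against $f_X$ gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Part (i).} By Lemma \ref{lem:red} with $\psi\equiv1$, the function $K$ takes the value $\KL(g,f_0)=\int\psi^*\log\psi^*$. If this is infinite, then $K\equiv\infty$ by Lemma \ref{lem:cont}. If it is finite, the same lemma shows that $\{K<\epsilon\}$ is open, and by \eqref{eq:full} we need only show that this set is non-empty for each $\epsilon>0$.

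Choose continuous densities $\phi_k$ on $[0,1]$ that converge to $\psi^*$ in $L^1$ and, after passing to a subsequence, almost everywhere. For $\delta\in(0,1)$ put $\psi_k=(1-\delta)\phi_k+\delta$. The functions $\psi^*\log(\psi^*/\psi_k)$ are bounded above by the integrable function $\psi^*\log(\psi^*/\delta)$, so Fatou's lemma gives
\[
\limsup_{k\to\infty}\KL(\psi^*,\psi_k)\le\int_0^1\psi^*\log\frac{\psi^*}{(1-\delta)\psi^*+\delta}\le-\log(1-\delta).
\]
This is less than $\epsilon$ for small $\delta$, and Lemma \ref{lem:red} then supplies a $\theta$ with $K(\theta)<\epsilon$.

\medskip\noindent
\emph{Part (ii).} For every $\nu$,
\[
\KL(g,f_0)=\int_0^1\{-\log R_1(\tau)\}\,d\tau,\qquad \log R_1=\log (f_0\circ\beta_0^*)+\log\dot\beta_0^* .
\]
As in any KL divergence, the negative part of the integrand is integrable. Also, $\log(f_0\circ\beta_0^*)$ is continuous on $(0,1)$. If $\log\dot\beta_0^*$ is not locally integrable, the divergence is therefore infinite for every $\nu$, and by part (i) $f^*$ is outside the KL support of $\Pi$.

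If $\log\dot\beta_0^*$ is locally integrable, the divergence is finite for all small $\nu$, because the tail condition bounds $-\log R_1$ from above near $0$ and $1$. By part (i), $\Pi_\nu(K<\epsilon)>0$ for all these $\nu$. They form a set of positive prior probability, and integrating over $\nu$ completes the proof. \qed

\section{Differentiability alone is not enough}\label{a:ex}

The following example plays no part in the proof. It shows that local integrability in Theorem \ref{thm:main}(ii) does not follow from the other hypotheses. Let $\beta^*\equiv0$ and $\beta_0^*(\tau)=\int_0^\tau q$, where
\[
q(\tau)=\exp\Big\{-\sum_{k\ge2}4^k\big(1-4^k|\tau-\tfrac12-2^{-k}|\big)_+\Big\}.
\]
The function $q$ takes values in $(0,1]$, equals $1$ outside $(\frac12,\frac{13}{16})$, and is continuous except at $\frac12$. The set $\{q\ne1\}$ meets $[\frac12,\frac12+s]$ in measure $O(s^2)$. Hence $\beta_0^*$ has derivative $q$ at every point, including $\frac12$, and \eqref{eq:reg} holds with $r\equiv0$.

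The density $g$ has bounded support and equals $1$ near each endpoint $y_0$ of it. The corresponding limit of $R_\sigma$ is $\sigma^{-1}f_0(\mu+(y_0-\mu)/\sigma)$, which is positive and is $O(\sigma^\nu)$ as $\sigma\downarrow0$. So both tails are of type I for every $\nu$. But each term of the sum has integral $1$, so $\int_{1/2}^{13/16}\log q=-\infty$, and $f^*$ is not in the KL support of $\Pi$.

\end{appendices}

\end{document}
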